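# A Short Proof that Predictive Linear-Gaussian Models Subsume Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive linear-Gaussian model (PLG) tracks a system through the mean and variance of finitely many future observations. Rudary and Singh showed that every $n$-dimensional linear dynamical system (LDS), with nonrandom vector-valued actions and mutually independent Gaussian initial state and noises, has an equivalent $n$-dimensional variance-adjusted PLG. We give a short, self-contained proof that uses neither the Kalman filter nor formulas for the covariances of future observations. It verifies all the structural constraints of the model and needs no observability, stability, or nonsingularity assumption.

## 1 Introduction

A linear dynamical system explains its observations through a latent vector. A predictive state representation (Littman, Sutton, & Singh 2001) keeps only predictions of what will be observed. The PLG is such a representation for Gaussian systems. It was first developed for scalar observations (Rudary, Singh, & Wingate 2005; Rudary & Singh 2006) and then for vector-valued ones (Rudary & Singh 2008a). The main theorem of the last paper says that every LDS can be written as a variance-adjusted PLG of the same dimension.

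The original argument maps the state of the Kalman filter to the state of the PLG, computes the covariances in this map entry by entry, and then finds parameters under which the map survives each update. Here we work with the random variables themselves. One subtraction cancels the latent state and leaves the PLG's dynamics, with their action and noise terms in place. The PLG's linear estimate of the next observation then differs from that observation only through a measurement noise that affects nothing later. These two facts identify the PLG update as Gaussian conditioning.

## 2 The Models

At each time $t\ge1$ there is an action $u_t\in\mathbb R^l$ and an observation $Y_t\in\mathbb R^m$, whose $j$th element is $Y_t^j$. Actions are arbitrary and are not random variables. The history $h_t$ lists the actions and observations through time $t$, and $h_0$ is empty. Conditional statements are meant for almost every history.

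### 2.1 The LDS Model

An $n$-dimensional LDS has a latent state $X_t\in\mathbb R^n$ and satisfies

$$X_{t+1}=AX_t+Bu_t+\omega_{t+1},\qquad Y_t=HX_t+\nu_t. \tag{1}$$

The Gaussian vector $X_1$ and the noises $\omega_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,R)$ are mutually independent. Their covariance matrices may be singular.

### 2.2 The Variance-Adjusted PLG

We recall the model of Rudary & Singh (2008a).

**Makeup of $Z_t$.** A *cell* is a pair $(j,k)$ with $1\le j\le m$ and $k\ge1$. We call $k$ its *height*. A *skyline* is a set of cells that contains $(j,1),\dots,(j,k)$ whenever it contains $(j,k)$. An $n$-dimensional PLG has a skyline $S$ of $n$ cells, whose greatest height we denote by $\tau$. It makes predictions about

$$Z_t=\big(Y^j_{t+k}\big)_{(j,k)\in S}.$$

**State Update.** The parameters are $G,\Sigma_\eta,C_\eta\in\mathbb R^{n\times n}$, $\Gamma_1,\dots,\Gamma_\tau\in\mathbb R^{n\times l}$, $J\in\mathbb R^{m\times n}$, a symmetric $\Sigma_{\rm adj}\in\mathbb R^{m\times m}$, and an initial state $(\mu_0,\Sigma_0)$. Write

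$$L=\sum_{i=1}^{\tau}G^{i-1}\Gamma_i,\qquad f_t=(G\Sigma_t+C_\eta^\top)J^\top,$$

$$V_t=J\Sigma_tJ^\top+\Sigma_{\rm adj},\qquad W_t=G\Sigma_tG^\top+GC_\eta+C_\eta^\top G^\top+\Sigma_\eta .$$

The state is updated by

$$\mu_{t+1}=G\mu_t+Lu_{t+1}+f_tV_t^\dagger(y_{t+1}-J\mu_t),\qquad \Sigma_{t+1}=W_t-f_tV_t^\dagger f_t^\top. \tag{2}$$

Here $\dagger$ is the Moore–Penrose pseudo-inverse, which equals the inverse when that exists.

(The source prints $Lu_t$ in its Equation (4) and omits the term in its Equation (6), but its definition of $L$ calls for $Lu_{t+1}$. The term $Bu_t$ in (1) is taken from its Kalman filter equations.)

### 2.3 Equivalence of PLG and LDS

The following definition collects what must be verified.

**Definition 1.** *A PLG is equivalent to an LDS if, for every action sequence and every $t\ge0$, the observations of the LDS satisfy the following.*

*(a) Dynamics. We have*

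$$Z_{t+1}=GZ_t+\sum_{i=1}^{\tau}\Gamma_iu_{t+i}+\eta_{t+1}, \tag{3}$$

*where $\eta_{t+1}|h_t\sim\mathcal N(0,\Sigma_\eta)$ and $\mathrm{Cov}[Z_t,\eta_{t+1}|h_t]=C_\eta$.*

*(b) Copying and causality. Let $(j,k)\in S$. If $(j,k+1)\in S$, then row $(j,k)$ of $G$ is the unit vector that selects $(j,k+1)$, and row $(j,k)$ of $\eta_{t+1}$ and of every $\Gamma_i$ is zero. In all cases, row $(j,k)$ of $\Gamma_i$ is zero for $i>k$.*

*(c) State semantics. If all actions after time $t$ are zero, then $Z_t|h_t\sim\mathcal N(\mu_t,\Sigma_t)$.*

*(d) Prediction. $Y_{t+1}|h_t\sim\mathcal N(J\mu_t,V_t)$.*

By (d) and the chain rule, the two models give the same distribution to trajectories of any length, starting from any history. In particular, $(\mu_t,\Sigma_t)$ is a sufficient state and $V_t$ is positive semidefinite.

**Theorem 1** (Rudary & Singh 2008a). *Every LDS (1) with $n$-dimensional state is equivalent to some $n$-dimensional variance-adjusted PLG. If $H$ has rank $m$, the PLG can be taken to be a standard one: $Y_{t+1}=JZ_t$ and $\Sigma_{\rm adj}=0$.*

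## 3 Proof of the Equivalence Theorem

We use one standard fact. If $Z$ and $Y$ are jointly Gaussian, with means $a$ and $b$, variances $W$ and $V$, and $\mathrm{Cov}[Z,Y]=f$, then

$$Z\,|\,Y=y\ \sim\ \mathcal N\big(a+fV^\dagger(y-b),\ W-fV^\dagger f^\top\big). \tag{4}$$

It holds because $Z-fV^\dagger Y$ is uncorrelated with $Y$, and hence independent of it.

### 3.1 Choosing the Skyline

Give the cell $(j,k)$ the row vector $H_jA^{k-1}$, where $H_j$ is the $j$th row of $H$.

**Lemma 1.** *There is a skyline $S$ of exactly $n$ cells such that the row of any cell $(j,k)$ is a linear combination of the rows of cells in $S$ of height at most $k$.*

*Proof.* Order all cells by height, breaking ties by $j$. Discard a cell if its row lies in the span of the earlier rows, and keep it otherwise. The kept rows are independent, so there are at most $n$ of them. By induction, every row is a combination of kept rows that come no later.

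If $(j,k)$ is discarded, multiply its dependence relation on the right by $A$. This raises each cell by one and preserves the order, so $(j,k+1)$ is discarded too. The kept cells therefore form a skyline. If there are fewer than $n$, add the lowest unused cells of the form $(1,k)$. ∎

Let $M$ be the $n\times n$ matrix formed by the rows of the cells in $S$. By the lemma, $H_jA^{k-1}=c_{j,k}M$ for a row vector $c_{j,k}$ supported on cells of height at most $k$. When $(j,k)\in S$, take $c_{j,k}$ to be the unit vector of that cell. Let row $j$ of $J$ be $c_{j,1}$, and let row $(j,k)$ of $G$ be $c_{j,k+1}$. Then

$$JM=H,\qquad GM=MA. \tag{5}$$

### 3.2 Core Dynamics

Let $N_t=(\nu_{t+1},\omega_{t+2},\nu_{t+2},\omega_{t+3},\dots)$. This centered Gaussian sequence is independent of $(h_t,X_{t+1})$, and its distribution does not depend on $t$. Running (1) forward from $X_{t+1}$ gives

$$Z_t=MX_{t+1}+\sum_{i=1}^{\tau}D_iu_{t+i}+E_t, \tag{6}$$

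where the $D_i$ are constant matrices and $E_t$ is a fixed linear function of finitely many terms of $N_t$. The action $u_{t+i}$ first affects $Y_{t+i+1}$, so the rows of $D_i$ of height at most $i$ are zero. In particular, $D_\tau=0$.

Write (6) at time $t+1$, substitute $X_{t+2}=AX_{t+1}+Bu_{t+1}+\omega_{t+2}$, and subtract $GZ_t$. The latent state cancels by (5). Setting $D_0=MB$, we are left with (3), where

$$\Gamma_i=D_{i-1}-GD_i,\qquad \eta_{t+1}=M\omega_{t+2}+E_{t+1}-GE_t .$$

The pair $(E_t,\eta_{t+1})$ is a fixed linear function of $N_t$. It is therefore centered Gaussian, independent of $(h_t,X_{t+1})$, and identically distributed for all $t$. This proves (a), with $\Sigma_\eta=\mathrm{Var}[\eta_1]$ and $C_\eta=\mathrm{Cov}[E_0,\eta_1]$.

If $(j,k+1)\in S$, then row $(j,k)$ of $G$ selects that cell by construction. Row $(j,k)$ of $Z_{t+1}-GZ_t$ is then zero for every action sequence, so by (3) the same row of $\eta_{t+1}$ and of each $\Gamma_i$ is zero. Now take any $(j,k)\in S$ and $i>k$. Row $(j,k)$ of $D_{i-1}$ is zero. So is that of $GD_i$, which combines rows of $D_i$ of height at most $k+1\le i$. This proves (b).

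Finally, the sum defining $L$ telescopes:

$$L=D_0-G^\tau D_\tau=MB. \tag{7}$$

### 3.3 The Next Observation

The rows of $J$ involve only cells of height one. Thus there is a constant $m\times m$ matrix $\Pi$ with $JZ_t=\Pi Y_{t+1}$ and $\Pi H=JM=H$. Hence

$$Y_{t+1}=HX_{t+1}+\nu_{t+1},\qquad JZ_t=HX_{t+1}+\Pi\nu_{t+1}. \tag{8}$$

The noise $\nu_{t+1}$ enters the system only through $Y_{t+1}$, so it is independent of $(h_t,X_{t+1},Z_{t+1})$. It follows that, given $h_t$, *the two vectors in (8) have the same mean and the same covariance with $Z_{t+1}$*. The variance of the first minus that of the second is the constant

$$\Sigma_{\rm adj}=R-\Pi R\Pi^\top .$$

If $H$ has rank $m$, then $\Pi H=H$ forces $\Pi=I$, so $Y_{t+1}=JZ_t$ and $\Sigma_{\rm adj}=0$.

### 3.4 State Update

Let $\mu_0$ and $\Sigma_0$ be the mean and variance of $Z_0$ under zero actions, so that (c) holds at time $0$. Assume (c) at time $t$, and first let all actions after time $t$ be zero. The variables of the LDS are jointly Gaussian, and remain so given $h_t$.

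By (a), given $h_t$, the vector $Z_{t+1}=GZ_t+\eta_{t+1}$ has mean $G\mu_t$, variance $W_t$, and covariance $f_t$ with $JZ_t$. Section 3.3 lets us replace $JZ_t$ by $Y_{t+1}$, provided we add $\Sigma_{\rm adj}$ to its variance:

$$\begin{pmatrix}Z_{t+1}\\Y_{t+1}\end{pmatrix}\Big|\,h_t\ \sim\ \mathcal N\left(\begin{pmatrix}G\mu_t\\J\mu_t\end{pmatrix},\begin{pmatrix}W_t&f_t\\f_t^\top&V_t\end{pmatrix}\right).$$

Actions after time $t$ affect neither $h_t$ nor $Y_{t+1}$, so (d) holds at time $t$ for every action sequence.

Now let $u_{t+1}$ be arbitrary, with later actions still zero. This adds $Bu_{t+1}$ to $X_{t+2}$, and so, by (6) and (7), adds the constant $Lu_{t+1}$ to $Z_{t+1}$. Conditioning on $Y_{t+1}=y_{t+1}$ by (4) gives exactly the mean and variance in (2). This is (c) at time $t+1$, which completes the induction and proves Theorem 1. ∎

## 4 Related Work

The closest work is the original proof, and several ingredients above come from it. Rudary & Singh (2008a) select rows of the observability matrix to form $M$, and they split $Z_t$ into a latent part and a noise part, as in (6). The scalar proof of Rudary, Singh, & Wingate (2005, Appendix A) obtains the linear trend from the scalar case of $GM=MA$ and also ends with Gaussian conditioning.

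The simplification lies between those steps. Both papers introduce the Kalman filter's error covariance. They express the covariance of each pair of future observations through it and the sums $\sum_k A^{k-1}Q(A^{k-1})^\top$. The scalar proof then solves for the noise parameters and checks by expansion that the error covariance cancels. Here the cancellation happens once, before any moment is taken, so the noise parameters are constant automatically and never need to be evaluated. The same subtraction supplies the action parameters, and (8) supplies both the variance adjustment and the cross-covariance $f_t$.

The full vector-valued proof was placed in an online appendix (Rudary & Singh 2008b). We could not consult that appendix or the later dissertation of Rudary (2009). Our comparison therefore rests on the published outline and on the complete scalar proof, whose strategy the outline says it follows.

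Two of the devices used here are classical. The selection of rows in Lemma 1 underlies the canonical forms of Luenberger (1967), and Akaike (1974) used independent predictors of future observations as a state. Combining outputs so that the latent state cancels gives what is known in failure detection as a parity relation (Chow & Willsky 1984).

Hefny, Downey, & Gordon (2015) also describe Kalman filtering as a linear extension of predicted moments followed by Gaussian conditioning. Their state uses features of a whole window of observations, without the skyline and parameter constraints of Theorem 1.

## 5 Conclusion

We have proved the equivalence theorem of Rudary and Singh from a selection of rows, a subtraction, and Gaussian conditioning. The proof covers actions, unobservable systems, and singular covariances in a single argument. It also explains the variance adjustment: $\Sigma_{\rm adj}=R-\Pi R\Pi^\top$ exchanges the measurement noise carried by $JZ_t$ for the noise carried by $Y_{t+1}$.
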